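# A SHORT PROOF OF NAKAJO'S STRONG CONVERGENCE THEOREMS FOR ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, let $C\subset E$ be closed and convex, and let $A$ be an accretive operator which has a zero and satisfies $\overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$. Let $J_\lambda$ be its resolvent, $x\in C$, $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset(0,\infty)$. We give a short proof that the iteration $x_1\in C$, $x_{n+1}=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n$ converges strongly to a zero of $A$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\lambda_n>0$. We also show that the solutions of $x_n=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n$ converge to the same zero when $0<\alpha_n<1$, $\alpha_n\to0$ and $\alpha_n/\lambda_n\to0$, and that the limit defines a sunny nonexpansive retraction. This recovers both main theorems of Nakajo, the first in the stronger form due to Aoyama and Toyoda. The convergence of $J_tx$ as $t\to\infty$ is proved along the way. The argument uses no Banach limits and extracts no subsequences.

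*Key words and phrases.* Accretive operator, resolvent, Halpern iteration, asymptotic center, sunny nonexpansive retraction.

## 1. Introduction

The following assumptions will be called (H).

> **(H)** $E$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm, $C\subset E$ is nonempty, closed and convex, and $A\subset E\times E$ is accretive, with $A^{-1}0\ne\emptyset$ and $\overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$.

Fix $x\in C$ and $\{\lambda_n\}\subset(0,\infty)$. The proximal point algorithm, studied by Rockafellar [16], need not converge strongly even in a Hilbert space [7]. To obtain strong convergence, Kamimura and Takahashi [9] combined it with Halpern's iteration [8]:
$$x_1\in C,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n\quad(n\in\mathbf N),\tag{1}$$
where $\{\alpha_n\}\subset[0,1]$. Their theorem requires $\lambda_n\to\infty$. Nakajo [14] studied (1) together with the implicit scheme of Browder type [3],
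$$x_n=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n\quad(n\in\mathbf N),\tag{2}$$
where $\{\alpha_n\}\subset(0,1)$. Under (H), he proved that $x_n\to Px$, with $P$ a sunny nonexpansive retraction of $C$ onto $A^{-1}0$, in two cases:

- for (2), if $\alpha_n\to0$ and $\alpha_n/\lambda_n\to0$ [14, Theorem 3.1];
- for (1) with $x_1=x$, if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\lambda_n>0$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$ [14, Theorem 4.1].

Both proofs use Banach limits. Later, Aoyama and Toyoda [1] removed the last two conditions, for $\{\alpha_n\}\subset(0,1]$; see also [2], and [10] for a quantitative analysis.

The simplest earlier route to the theorem on (1) that we know has two stages. The first is the convergence theorem of Reich [15] and Takahashi and Ueda [19] for the approximating curve. Its usual proof finds a convergent subsequence and then shows that all subsequential limits agree. This is also true of Morales's version [13], which replaces Banach limits by upper limits; see [11, Section 3]. The second stage is the argument of Aoyama and Toyoda; see [2, Lemma 3.3 and Theorem 4.5]. It converts residuals of $J_{\lambda_n}$ into residuals of $J_1$, and reindexes the sequence by Maingé's lemma [12] to prove that $\|x_n-Px\|$ has a limit. It then repeats the estimates for the whole sequence to prove that this limit is zero.

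Those arguments also apply in settings other than (H). Under (H), we shorten both stages and prove both in full. In section 3, one inequality shows that the asymptotic radius of $\{J_tx\}$ is zero, so the whole curve converges at once. The theorem on (2) follows by solving (2) explicitly. In section 4, we show that for each $\varepsilon>0$,
$$\|x_{n+1}-Px\|^2\le(1-\alpha_n)\|x_n-Px\|^2+\alpha_n\varepsilon$$
at *every* sufficiently late step of (1). Thus we need no reindexing, no conversion of residuals and no preliminary proof of asymptotic regularity. The convergence results are known, and our contribution is the proof.

## 2. Preliminaries and Lemmas

Assume (H) in this section. We write $(u,u^*)$ for the value of $u^*\in E^*$ at $u\in E$. The duality mapping $J$ is given by $(u,Ju)=\|u\|^2=\|Ju\|^2$, and $J(-u)=-Ju$. Uniform convexity means that
$$\delta_E(\varepsilon)=\inf\{1-\|u+w\|/2:\ \|u\|\le1,\ \|w\|\le1,\ \|u-w\|\ge\varepsilon\}>0\quad(0<\varepsilon\le2).$$
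We use two textbook facts; see [18].

- **(F1)** Since $E$ is uniformly convex, it is reflexive. Hence a continuous convex function $f$ on $C$ with $f(y)\to\infty$ as $\|y\|\to\infty$ attains its minimum.
- **(F2)** Since the norm is uniformly Gâteaux differentiable, $J$ is single valued, and for each $h\in E$ the function $u\mapsto(h,Ju)$ is uniformly continuous on bounded sets.

From $2(u,J(u+v))\le\|u\|^2+\|u+v\|^2$ we get the familiar inequality
$$\|u+v\|^2\le\|u\|^2+2(v,J(u+v)).\tag{3}$$

Accretivity of $A$ means that $(v-v',J(y-y'))\ge0$ whenever $v\in Ay$ and $v'\in Ay'$. The resolvent $J_\lambda=(I+\lambda A)^{-1}$ is the mapping on $R(I+\lambda A)$ for which $y=J_\lambda a$ if and only if $(a-y)/\lambda\in Ay$. It maps $C$ into $C$, and its fixed points are the zeros of $A$. Accretivity gives
$$\|J_\lambda a-J_\lambda b\|^2\le(a-b,J(J_\lambda a-J_\lambda b)),\tag{4}$$
so $J_\lambda$ is nonexpansive. A mapping $P:C\to A^{-1}0$ is a retraction if it fixes each point of $A^{-1}0$. It is sunny if $Px'=Px$ whenever $x\in C$, $s\ge0$ and $x'=Px+s(x-Px)\in C$.

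The first lemma is the strong nonexpansiveness of resolvents, due to Bruck and Reich [5], stated uniformly in $\lambda$.

**Lemma 2.1.** *Assume (H). For all $R,\rho>0$ there is $\eta>0$ with the following property. If $\lambda>0$ and $a,b\in R(I+\lambda A)$ satisfy $\|a-b\|\le R$ and $\|(a-J_\lambda a)-(b-J_\lambda b)\|\ge\rho$, then*
$$\|J_\lambda a-J_\lambda b\|\le\|a-b\|-\eta.$$

*Proof.* Put $u=J_\lambda a-J_\lambda b$ and $w=a-b$. Since $\|u\|\le\|w\|$ and $\|w-u\|\ge\rho$, we have $\rho/2\le\|w\|\le R$. By (4), $\|u\|^2\le(\frac{u+w}2,Ju)$. Applying the definition of $\delta_E$ to $u/\|w\|$ and $w/\|w\|$, we get
$$\|u\|\le\Big\|\frac{u+w}2\Big\|\le\big(1-\delta_E(\rho/R)\big)\|w\|\le\|w\|-\frac\rho2\,\delta_E(\rho/R).\qquad\square$$

The second lemma restates accretivity along the curve $t\mapsto J_tx$.

**Lemma 2.2.** *Assume (H). Let $x\in C$, $t>0$ and $z_t=J_tx$. If $v\in Ay$, then*
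$$(x-z_t,J(y-z_t))\le t\,\|v\|\,\|y-z_t\|.\tag{5}$$
*If $p\in A^{-1}0$, then*
$$\|z_t-p\|^2\le(x-p,J(z_t-p)).\tag{6}$$

*Proof.* Since $(x-z_t)/t\in Az_t$, we have $(tv-(x-z_t),J(y-z_t))\ge0$, which gives (5). Inequality (6) is (4) with $a=x$ and $b=p$. $\square$

## 3. Browder Type

We begin with the convergence of resolvents [15, 19]. Following Morales [13], we take an asymptotic center in the sense of Edelstein [6]. The difference is that we insert (6) before passing to the upper limit.

**Theorem 3.1.** *Assume (H). Then the strong limit $Px=\lim_{t\to\infty}J_tx$ exists for every $x\in C$, and $P$ is a sunny nonexpansive retraction of $C$ onto $A^{-1}0$.*

*Proof.* The curve $z_t=J_tx$ is bounded by (6). So the function
$$f(y)=\limsup_{t\to\infty}\|z_t-y\|$$
is finite, convex and 1-Lipschitz, and it tends to $\infty$ with $\|y\|$. By (F1), it has a minimizer $z$ on $C$.

We first check that $z\in A^{-1}0$. The points $b_t=z_t+(x-z_t)/t$ satisfy $J_1b_t=z_t$ and $b_t-z_t\to0$. Suppose $J_1z\ne z$. Lemma 2.1 with $\rho=\|z-J_1z\|/2$ gives $\eta>0$ such that $\|J_1z-z_t\|\le\|z-b_t\|-\eta$ for all large $t$. Then $f(J_1z)\le f(z)-\eta$, which is impossible because $J_1z\in C$.

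Next we show that $f(z)=0$. Let $\varepsilon>0$. By (F2) and (6), there is $\theta\in(0,1/2)$ such that the point $w=z+\theta(x-z)\in C$ satisfies
$$(x-z,J(z_t-w))\ge(x-z,J(z_t-z))-\varepsilon\ge\|z_t-z\|^2-\varepsilon$$
for all $t>0$. By (3),
$$\|z_t-w\|^2\le\|z_t-z\|^2-2\theta(x-z,J(z_t-w))\le(1-2\theta)\|z_t-z\|^2+2\theta\varepsilon.$$
Taking upper limits gives
$$f(z)^2\le f(w)^2\le(1-2\theta)f(z)^2+2\theta\varepsilon,$$
so $f(z)^2\le\varepsilon$. Hence $f(z)=0$, that is, $z_t\to z$.

Each $J_t$ is nonexpansive and fixes the zeros of $A$, so $P$ is a nonexpansive retraction onto $A^{-1}0$. Letting $t\to\infty$ in (6), we obtain
$$\|Px-p\|^2\le(x-p,J(Px-p))\qquad(x\in C,\ p\in A^{-1}0).\tag{7}$$
Let $z=Px$, let $x'=z+s(x-z)\in C$ with $s\ge0$, and let $z'=Px'$. For $x$ and $p=z'$, (7) rearranges to $(x-z,J(z'-z))\le0$. For $x'$ and $p=z$, it then gives $\|z'-z\|^2\le s(x-z,J(z'-z))\le0$. So $P$ is sunny. $\square$

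From now on, $P$ denotes this retraction. Nakajo's first theorem [14, Theorem 3.1] follows by the computation behind the classical resolvent identity.

**Theorem 3.2.** *Assume (H), and let $x\in C$, $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset(0,\infty)$. Then (2) has exactly one solution in $C$, namely*
$$x_n=\alpha_nx+(1-\alpha_n)J_{\lambda_n/\alpha_n}x.$$
*If $\alpha_n\to0$ and $\alpha_n/\lambda_n\to0$, then $\{x_n\}$ converges strongly to $Px$.*

*Proof.* Any solution has the form $x_n=\alpha_nx+(1-\alpha_n)y$ with $y\in C$, and such a point solves (2) exactly when $y=J_{\lambda_n}x_n$. Since $x_n-y=\alpha_n(x-y)$, this says that $\frac{\alpha_n}{\lambda_n}(x-y)\in Ay$, or equivalently $y=J_{\lambda_n/\alpha_n}x$. The convergence now follows from Theorem 3.1. $\square$

## 4. Halpern Type Iteration

The next theorem contains [14, Theorem 4.1]. Apart from allowing $\alpha_n=0$, it is [1, Theorem 3.1]. Two ideas in the proof have earlier sources. Comparison with the approximating curve goes back to Reich [15] and to Shioji and Takahashi [17], and (10) below plays the role of [1, Lemma 2.9]. The observation that a step with a large residual moves toward the limit underlies [12] and [1]. We combine the two at a single step, using a fixed threshold for the residual.

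**Theorem 4.1.** *Assume (H), and let $x,x_1\in C$. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset(0,\infty)$ satisfy*
$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\liminf_{n\to\infty}\lambda_n>0.$$
*Then the sequence $\{x_n\}$ defined by (1) converges strongly to $Px$.*

*Proof.* Put $z=Px$, $z_t=J_tx$, $y_n=J_{\lambda_n}x_n$, $d_n=\|x_n-z\|$ and $c=\inf_n\lambda_n>0$. Take $R>\max\{\|x-z\|,d_1\}$. We have
$$d_{n+1}\le\alpha_nR+(1-\alpha_n)\|y_n-z\|,\qquad\|y_n-z\|\le d_n.\tag{8}$$
By induction, all $x_n$ and $y_n$ lie within distance $R$ of $z$. So do all $z_t$, since $J_t$ is nonexpansive.

Let $\varepsilon>0$. We claim that there is $N$ such that
$$d_{n+1}^2\le(1-\alpha_n)d_n^2+6\alpha_n\varepsilon\qquad(n\ge N).\tag{9}$$
The vectors $x_{n+1}-z$ and $y_n-z_t$ have norm at most $2R$, and their distance is at most $2R\alpha_n+\|z_t-z\|$. By Theorem 3.1 and (F2), we can therefore fix $t$ and $N$ so large that $2R\|z_t-z\|\le\varepsilon$ and, for all $n\ge N$,
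$$\begin{aligned}
(x-z,J(x_{n+1}-z))&\le(x-z,J(y_n-z_t))+\varepsilon\\
&\le(x-z_t,J(y_n-z_t))+2\varepsilon\\
&\le\frac{2Rt}{c}\,\|x_n-y_n\|+2\varepsilon.
\end{aligned}\tag{10}$$
The last line is (5), applied to $(x_n-y_n)/\lambda_n\in Ay_n$.

Put $\rho=c\varepsilon/(2Rt)$, and let $\eta$ be given by Lemma 2.1 for $R$ and $\rho$. Enlarge $N$ so that $\alpha_nR\le(1-\alpha_n)\eta$ for all $n\ge N$, and consider any such $n$.

If $\|x_n-y_n\|<\rho$, then (3) and (10) give
$$d_{n+1}^2\le(1-\alpha_n)^2\|y_n-z\|^2+2\alpha_n(x-z,J(x_{n+1}-z))\le(1-\alpha_n)d_n^2+6\alpha_n\varepsilon.$$
If $\|x_n-y_n\|\ge\rho$, then (8) and Lemma 2.1, with $a=x_n$ and $b=z$, give
$$d_{n+1}\le\alpha_nR+(1-\alpha_n)(d_n-\eta)\le(1-\alpha_n)d_n.$$
In both cases (9) holds.

Finally, (9) says that $d_{n+1}^2-6\varepsilon\le(1-\alpha_n)(d_n^2-6\varepsilon)$. Hence
$$d_{n+1}^2\le6\varepsilon+R^2\prod_{k=N}^n(1-\alpha_k)\qquad(n\ge N).$$
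The product tends to $0$ because $\sum\alpha_k=\infty$. As $\varepsilon>0$ was arbitrary, $d_n\to0$. $\square$

If $A$ is m-accretive, that is, if $A$ is accretive and $R(I+\lambda A)=E$ for all $\lambda>0$, then the inclusions in (H) hold with $C=E$. Thus Theorems 3.2 and 4.1 also contain [14, Theorems 3.2 and 4.2].

## 5. Application

Nakajo's reduction of a common fixed point problem to Theorem 4.1 yields [14, Theorem 5.1], now without the two conditions on successive differences.

**Theorem 5.1.** *Let $E$ and $C$ be as in (H). Let $T_1,\dots,T_r:C\to C$ be nonexpansive, with a nonempty set $F$ of common fixed points, and put $T=\sum_{i=1}^r\beta_iT_i$, where $\beta_i>0$ and $\sum_{i=1}^r\beta_i=1$. Let $x$, $x_1$, $\{\alpha_n\}$ and $\{\lambda_n\}$ be as in Theorem 4.1, and define $y_n,x_{n+1}\in C$ by*
$$y_n=\frac{x_n+\lambda_nTy_n}{1+\lambda_n},\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)y_n.$$
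*Then $\{x_n\}$ converges strongly to $Px$, where $P$ is a sunny nonexpansive retraction of $C$ onto $F$.*

*Proof.* The operator $A=I-T$ with domain $C$ is accretive, because $T$ is nonexpansive. For $a\in C$ and $\lambda>0$, the contraction $y\mapsto(a+\lambda Ty)/(1+\lambda)$ of $C$ has a unique fixed point $y$, and $a=y+\lambda Ay$. So $C\subset R(I+\lambda A)$ and $y_n=J_{\lambda_n}x_n$.

Clearly $F\subset A^{-1}0$. The reverse inclusion is due to Bruck [4], and we recall the reason. If $Tz=z$ and $p\in F$, then $z-p=\sum\beta_i(T_iz-p)$ and $\|T_iz-p\|\le\|z-p\|$ for each $i$. Strict convexity forces $T_iz-p=z-p$ for each $i$. Hence (H) holds with $A^{-1}0=F$, and Theorems 3.1 and 4.1 apply. $\square$
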